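# Reachability and opacity problems in timed automata with one guarded continuous energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that reacts to its battery level can leak secrets through its timing or its consumption. We study timed automata with one energy variable that evolves at location-dependent rates and can be tested in guards. We prove that reachability is decidable, and NEXPTIME-complete, when the energy never decreases. This extends to runs on which the energy changes direction at most $k$ times, with $k$ in unary. The numbers of clocks and energy guards and the duration of runs are unrestricted. The same result holds for existential opacity when the attacker sees the final energy. We then show that the eleven other opacity problems based on execution time, final energy, both, or the energy at every time unit are undecidable, even for a non-decreasing energy. Execution-time opacity becomes decidable when a non-decreasing energy is compared with a single constant.

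**Keywords:** timed automata, energy, opacity, Presburger arithmetic with divisibility

## 1 Introduction

Timed automata (TAs) [AD94] describe real-time systems using clocks that all advance at the same speed. Many such systems also draw on a resource, at a speed that depends on their activity. Priced TAs [BFH+01] record this consumption in a variable that the system never reads. A battery-powered device does read it, for instance to switch to a low-power mode. André and Bakiri [AB26] model this with *guarded multi-energy timed automata* (guarded METAs), whose guards may test energy variables.

Such tests quickly lead to undecidability: one stopwatch that can be tested and reset is enough [HKPV98]. The positive results closest to our setting are of three kinds. First, the variable is tested only once [ACH97, KPSY99]. Second, there is a single clock and no test lies on a loop [KPSY99]. Third, rates are non-negative and the duration of runs is bounded [BDG+13]. With several variables, even an exact test at the end of the run is undecidable, although approximate versions are decidable [FSSW18, SSW25]. None of these results covers a general TA with one non-rechargeable battery and several thresholds.

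**Opacity.** A system is opaque if its observable behaviour does not reveal a secret. For TAs, this is undecidable when the attacker sees timed words [Cas09]. It is decidable when the attacker sees only the execution time [ALL+23], and its weak and full variants are then co-NEXPTIME-complete [DL26].

Energy observations were introduced in [AB26]. The decidability results there assume either that energy changes only through discrete updates, or that there are no energy guards and that rate changes and termination occur at integer times. Continuous energy with guards is left open. So is execution-time opacity when the energy is hidden but constrains the system.

**Contributions.** We consider guarded METAs with one energy variable (guarded ETAs). Rates may change at arbitrary real times, and guards may be strict.

Our main result is that reachability and existential final-energy opacity are NEXPTIME-complete when the energy never decreases, or when it changes direction at most $k$ times for $k$ given in unary (Theorem 1). To our knowledge, even decidability was unknown. Reachability is undecidable with two non-decreasing energies, and also without the bound $k$.

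Our second contribution settles the other problems for non-decreasing energy: all eleven are undecidable (Theorems 2, 3 and 5). In particular, the hidden-energy question has a negative answer in a class where reachability is decidable. Our third contribution recovers decidability of execution-time opacity when a non-decreasing energy has a single threshold (Theorem 4).

The proof of Theorem 1 translates to and from existential Presburger arithmetic with divisibility. This theory has been used for discrete counter machines [GI82, HKOW09]. From [FSSW18] we take the idea of following several integer runs along the same edges. That work assumes non-strict guards and obtains general bilinear constraints. The new ingredient is Lemma 2, which shows that for one energy each integer unknown needs to multiply only one linear term, even with strict guards.

**Outline.** Sections 2 and 3 give the definitions, and Section 4 the shared constructions. Section 5 treats reachability and final energy, Section 6 hidden energy, and Section 7 periodic observation. Section 8 concludes. Appendix A proves Lemma 2.

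## 2 Preliminaries

Integers are written in binary, and $\bowtie$ ranges over $<,\le,\ge,>$.

### 2.1 Guarded energy timed automata

**Definition 1** ([AB26]). A *guarded ETA* has finite sets of locations, clocks and edges, an initial location, sets of private and of final locations, and one energy variable $\eta$. Each location has an invariant and a *rate* in $\mathbb Z$. Each edge has a guard, a set of clocks to reset, and an *update* in $\mathbb Z$. Guards and invariants are conjunctions of constraints $x\bowtie c$ and $\eta\bowtie c$, with $x$ a clock and $c\in\mathbb Z$. The constants compared with $\eta$ are the *thresholds*.

A run starts with all variables at $0$. Each of its *steps* is a delay followed by an edge. A delay $d$ adds $d$ to the clocks and $d$ times the rate to $\eta$. An edge requires its guard, resets its clocks and adds its update to $\eta$. Its *timestamp* is the absolute time at which it fires. The invariants and $\eta\ge0$ must hold throughout. A run is *accepting* if it ends in a final location, and *reachability* asks whether such a run exists.

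**Subclasses.** A guarded ETA is *positive* if all rates and updates are non-negative. A run has *at most $k$ reversals* if its sequence of delays and edges splits into $k+1$ consecutive parts on each of which $\eta$ is monotone. A *priced TA* has no energy constraints, not even $\eta\ge0$, and we then call $\eta$ the *cost*. We use the regions of [AD94] freely.

### 2.2 Arithmetic

**Fact 1.** Satisfiability over $\mathbb Z$ of Boolean combinations of linear inequalities and divisibilities $f\mid g$ between linear terms is decidable [Bel76, Lip78], in NEXPTIME [LOW15], and NEXPTIME-hard [BCP26].

A *linear set* has the form $b+\mathbb Np_1+\dots+\mathbb Np_s$, for integer vectors $b,p_1,\dots,p_s$.

**Fact 2.** Consider a graph with at most $2^n$ vertices and edges, weighted by vectors of $\mathbb Z^n$ whose entries have absolute value at most $2^n$. Let $\Phi(y,v)$ be a linear system of size at most $n$. Consider the integer vectors $v$ such that $\Phi(y,v)$ holds for the weight $y$ of some path between two given sets of vertices. They form a union of linear sets, each of description length $\mathrm{poly}(n)$, computable in time $2^{\mathrm{poly}(n)}$.

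To see this, split the edges into unit steps over $2n$ letters. By [KT10], the Parikh image of an automaton with $s$ states and $l$ letters is a union of linear sets with at most $l$ periods. These are computable in time $2^{O(l^2\log(ls))}$, which also bounds their entries. For each of them, the multipliers and the vectors $v$ satisfying $\Phi$ are the integer points of a polyhedron of polynomial size. Such points form a union of linear sets of polynomial size [vzGS78], which exhaustive search finds. It remains to project onto $v$.

## 3 Defining opacity in guarded ETAs

An accepting run is *private* if it visits a private location, and *public* otherwise. Following [AB26], we consider four observations of a run:

- ET: its duration;
- EN: its final energy;
- ET-EN: the pair of these;
- DE: the sequence of its energy levels at times $1,2,\dots$, up to its duration rounded up.

Let $\sigma$ be one of them. The automaton is *$\exists$-$\sigma$-opaque* if some private run and some public run have the same observation. It is *weakly $\sigma$-opaque* if every private observation is also public, and *fully $\sigma$-opaque* if the two sets of observations are equal. With $\delta\in\{\exists,\text{weak},\text{full}\}$, this gives twelve problems.

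> **$\delta$-$\sigma$-opacity problem.** Given a guarded ETA, decide whether it is $\delta$-$\sigma$-opaque.

The private and public runs of $\mathcal A$ are captured by automata $\mathcal A_{priv}$ and $\mathcal A_{pub}$ of linear size [AB26]. Conversely, let $\mathcal A$ and $\mathcal B$ have no private runs. We write $\mathcal A\cup\mathcal B$ for the automaton that chooses between them at time $0$. We write $\mathcal A\oplus\mathcal B$ when the choice of $\mathcal A$ passes, in zero time, through a private location.

**Example 1.** Reset a clock $z$ every time unit. Reset a clock $x$ at a freely chosen time $u\in(0,1)$, and then whenever it reaches $1$. From time $1$ on, let the rate be $1$ between a reset of $z$ and the next reset of $x$, and $0$ otherwise. Require $\eta=1$ at some reset of $z$, and stop at the next reset of $x$. This forces $u=1/N$ for an integer $N\ge2$, so the durations are the numbers $N+1+1/N$. No finite refinement of regions describes this set.

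## 4 Generic ingredients

### 4.1 Slicing time

Let $\mathcal B$ be a priced TA with largest clock constant $C$. We may assume that its invariants bound all clocks [BFH+01]. To achieve this, reset a clock whenever it reaches $C+1$, and record in the location that it exceeds $C$ until its next genuine reset. This costs an exponential factor in locations and no extra clock.

For $r\ge1$, the *sliced automaton* $\mathcal B_r$ is obtained as follows.

1. Multiply all clock constants by $r$.
2. Add a clock $z$ with invariant $z\le1$, and at every location a *tick* loop with guard $z=1$ that resets $z$.
3. Count the ticks modulo $r$ in the location. This count is the current *slice*.
4. Add a clock that is reset on every edge and never tested.

The *weight* of a run of $\mathcal B_r$ is the vector $y=(y_{\rm tick},y_{\rm upd},y_0,\dots,y_{r-1})$. Here $y_{\rm tick}$ counts the ticks, $y_{\rm upd}$ sums the updates, and $y_a$ sums rate times delay over the delays spent in slice $a$. For $\lambda\in\mathbb R_{>0}^r$, put
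$$\langle\lambda,y\rangle=y_{\rm upd}+\sum_{a}\lambda_ay_a .$$

**Lemma 1.** Let $0=\theta_0<\dots<\theta_r=1$ and $\lambda_a=\theta_{a+1}-\theta_a$. Let $\tau$ send $n+\theta_a$ to $rn+a$ for all $n\in\mathbb N$, and be affine in between. Applying $\tau$ to the timestamps and inserting ticks turns a run of $\mathcal B$ into a run of $\mathcal B_r$. Every run of $\mathcal B_r$ that does not end with a tick arises in this way. A part of weight $y$ comes from a part of cost $\langle\lambda,y\rangle$.

*Proof.* The map $\tau$ is increasing and $\tau(t+1)=\tau(t)+r$. Hence $t-t'\bowtie c$ holds iff $\tau(t)-\tau(t')\bowtie rc$. The slope of $\tau^{-1}$ in slice $a$ is $\lambda_a$. ∎

An *integral state* of $\mathcal B_r$ is a location together with an integer clock valuation. A *cell* is a product $O$ of $r+2$ factors, each equal to $\{0\}$ or $(0,1)$, the first two being $\{0\}$.

**Lemma 2.** Let $\mathcal S$ be $\mathcal B_r$, possibly with some edges removed, and let $p,q$ be integral states. One can compute a finite union $Y$ of sets $\Lambda+O$, with $\Lambda$ a linear set and $O$ a cell, such that for every $\lambda\in\mathbb R_{>0}^r$,
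$$\{(y_{\rm tick},\langle\lambda,y\rangle): y\text{ is the weight of a run of }\mathcal S\text{ from }p\text{ to }q\}=\{(v_{\rm tick},\langle\lambda,v\rangle):v\in Y\}.$$
If $\mathcal B$ is positive, the vectors of $Y$ are non-negative.

Suppose that $r$ and the number of clocks are at most $n$, and that the numbers of locations and edges and the absolute values of all constants are at most $2^n$. Then the computation takes time $2^{\mathrm{poly}(n)}$, and each $\Lambda$ has description length $\mathrm{poly}(n)$.

*Proof sketch.* A cost that is interior to the range of costs along some edge sequence lies between the costs of two integer runs. A product graph recognises these cases. For any other cost, the contribution of each fractional timestamp must cancel out. A pumping argument shows that only polynomially many of these contributions can become large, so a second finite graph checks the cancellations. Appendix A gives the full proof. ∎

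### 4.2 Arithmetic with phases

Our lower bounds use clocks that wrap around, as in [HKPV98, FSSW18]. A clock $z$, reset every time unit, divides a run into *rounds*. For each variable $X$, a clock is reset at a freely chosen time $v_X\in(0,1)$ in the first round, and afterwards whenever it reaches $1$. We call $v_X$ the *phase* of $X$. One more phase $u$ stands for the constant $1$. By switching between rates $0$ and $1$ when a clock wraps, a round can consume $0$, $1$, $v_X$ or $1-v_X$.

A *test* is a sequence of rounds followed by a guard checking that $\eta$ grew by exactly $1$. The energy before a test will be a known integer $j$, so this guard is $\eta=j+1$. In the table, "repeated" means that the number of such rounds is chosen nondeterministically.

| Test | Consumption of the rounds | Number of rounds on success |
|---|---|---|
| unit | $u$ repeated | $N$ |
| $\mathrm{co}(X)$ | $u$ repeated, then $v_X$ | $N-X+1$ |
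| $X\mid Y$ | $v_X$ repeated, then $1-v_Y$ | $Y/X+1$ |
| $X+Y=Z$ | $v_X,\ v_Y,\ 1-v_Z$ | $3$ |
| $X+Y=N$ | $v_X,\ v_Y$ | $2$ |
| $X=1$ | $v_X,\ 1-u$ | $2$ |

The unit test can succeed iff $u=1/N$ for an integer $N\ge2$. Then $\mathrm{co}(X)$ can succeed iff $X:=Nv_X$ is an integer. Each remaining test can succeed iff the relation that names it holds.

**Lemma 3.** Let $\varphi$ be built with $\wedge$ and $\vee$ from atoms $X\mid Y$, $X+Y=Z$, $X+Y=N$ and $X=1$. One can build in polynomial time a positive guarded ETA $\mathcal A_\varphi$, with rates $0,1$ and no updates, with the following properties. The phases of its accepting runs are exactly $u=1/N$ and $v_X=X/N$, for $N\ge2$ and solutions of $\varphi$ in $\{1,\dots,N-1\}$. All its accepting runs have the same integer final energy.

*Proof.* In the first round, loops guarded by $0<z<1$ reset the phase clocks, and a guard at $z=1$ checks that all of them are below $1$. Then run the unit test, and the tests $\mathrm{co}(X)$ and $1\mid X$ for each variable $X$. Finally, follow $\varphi$, using sequence for $\wedge$ and choice for $\vee$. Pad the branches of a choice with rounds consuming $1$, so that they consume the same amount. ∎

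The two tests applied to each variable take $N+2$ rounds together, whatever its value.

## 5 Reachability and EN-opacity in guarded ETAs

### 5.1 Reachability and existential opacity

**Theorem 1.** Reachability and $\exists$-EN-opacity are NEXPTIME-complete for positive guarded ETAs. They remain so for arbitrary guarded ETAs when only runs with at most $k$ reversals are considered, with $k$ given in unary.

*Proof.* We first give a nondeterministic exponential-time algorithm for reachability.

*Step 1: reducing to polynomially many tests.* Add a clock $x_0$ that is reset on every edge. Give each location $\ell$ a copy $\ell'$ with the same invariant, and add an edge from $\ell$ to $\ell'$. Move the original outgoing edges of $\ell$ to $\ell'$, with the extra guard $x_0=0$. Each step now changes $\eta$ by a delay or by an update, but not both. Invariants are convex, so it suffices to check energy constraints on the states between steps.

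The thresholds and $0$ cut $\mathbb R_{\ge0}$ into points and open intervals, which we call *zones*. Every energy constraint has a constant truth value on each zone. Let $Z$ be the number of zones.

The states of a run with at most $k$ reversals split into at most $(k+1)Z$ consecutive *blocks*. Each block lies in one zone and has a direction, non-decreasing or non-increasing. This direction is obeyed by the steps inside the block and by the step entering it, and it changes at most k times along the run. Guess this list of zones and directions, the first zone being $\{0\}$.

Build a priced TA $\mathcal B$ with two consecutive copies of the automaton for each block. Call all these copies *stages* $0,\dots,m$.

- In both copies, energy constraints are replaced by their truth values on the zone of the block.
- Steps inside the block take place in the first copy.
- An edge with guard $x_0=0$ leads from each location of the first copy to the same location of the second. In the last block, it leaves from final locations only.
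- The edges of the second copy lead to the first copy of the next block.
- To enforce directions, delete the edges whose update has the wrong sign, and add $x_0=0$ to those whose source has a rate of the wrong sign.

By monotonicity, a block lies in its zone iff its first and last states do. An accepting run with the guessed list therefore exists iff $\mathcal B$ has a run to stage $m$ such that, for each $j\ge1$, the cost $e_j$ just after entering stage $j$ lies in the zone of that stage. Put $e_0=0$, and bound the clocks of $\mathcal B$ as in Section 4.1.

*Step 2: separating the stages.* Take a run of $\mathcal B$ to stage $m$. Consider time $0$, the times at which stages are entered, and the last reset of each clock at those times. If $\mathcal B$ has $H$ clocks, these times have $r\le m(H+1)+1$ distinct fractional parts. Use them as $\theta_0,\dots,\theta_{r-1}$ in Lemma 1. The state of $\mathcal B_r$ just after entering any stage is then integral. Conversely, every positive $\lambda$ with sum $1$ defines numbers $\theta_a$ to which Lemma 1 applies.

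Hence $(e_1,\dots,e_m)$ is realised by $\mathcal B$ iff there exist:

- an integer $r\le m(H+1)+1$ and a vector $\lambda\in\mathbb R_{>0}^r$ with sum $1$;
- integral states $p_0,\dots,p_m$ of $\mathcal B_r$, with $p_0$ initial and $p_j$ in stage $j$;
- for each $j\ge1$, a run from $p_{j-1}$ to $p_j$ that uses only edges with source in stage $j-1$ and whose weight $y$ satisfies $\langle\lambda,y\rangle=e_j-e_{j-1}$.

Guess $r$ and the states $p_j$. For each $j$, compute the set of Lemma 2 and guess one of its parts, say $b+\mathbb Ng_1+\dots+\mathbb Ng_s+O$. The condition on $e_j-e_{j-1}$ becomes
$$e_j-e_{j-1}=\langle\lambda,b\rangle+\sum_{l=1}^s\xi_l+\sum_{a:\,O_a=(0,1)}o_a,\qquad \xi_l\in\mathbb N\cdot\langle\lambda,g_l\rangle,\qquad 0<o_a<\lambda_a,$$
with fresh real variables $\xi_l,o_a$ for each $j$. Add the zone constraints, $\lambda_a>0$ and $\sum_a\lambda_a=1$. The resulting system has polynomial size. It consists of linear constraints and of conditions $\xi\in\mathbb N\cdot f$ with $f$ affine.

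*Step 3: solving the system.* Once the natural multipliers are fixed, the system is linear with integer coefficients. So it has a real solution iff it has a rational one.

Introduce an integer variable $\Delta>0$ for a common denominator, and multiply every constant term by $\Delta$. Rational solutions then correspond to integer solutions of the new system. Over the integers, $\xi\in\mathbb N\cdot f$ says that either $\xi=0$, or $f\mid\xi$ and $f,\xi$ have the same sign. Fact 1 applies to this formula of polynomial size, so reachability is in NEXPTIME.

*Existential opacity.* Build one system for $\mathcal A_{priv}$ and one for $\mathcal A_{pub}$, with disjoint variables. Equate their last costs and apply Step 3.

*Hardness.* We rewrite a formula of Fact 1 into the form of Lemma 3, over positive integers. Write each integer variable as a difference of two positive ones, and push negations to the atoms. Replace $f\nmid g$ by
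$$(f=0\wedge g\ne0)\ \vee\ (0<R<|f|\wedge f\mid g-R).$$
Then replace $f\mid g$ by $g=0\vee(F=|f|\wedge G=|g|\wedge F\mid G)$. Here $R,F,G$ are fresh positive variables, and absolute values are expanded into disjunctions. Slack variables and repeated doubling reduce linear constraints to atoms $X+Y=Z$ and $X=1$. All of this takes polynomial time.

Since $N$ can be arbitrarily large, the resulting formula $\varphi$ is satisfiable iff $\mathcal A_\varphi$ has an accepting run. If $\mathcal U$ can end with any non-negative energy, this holds iff $\mathcal U\oplus\mathcal A_\varphi$ is $\exists$-EN-opaque. ∎

**Remark 1.** The thresholds may be unknown real parameters. After guessing their order, we treat them as further variables of the system. The existence of thresholds that give reachability, or $\exists$-EN-opacity, is thus also in NEXPTIME under the assumptions of Theorem 1.

### 5.2 Weak and full opacity

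A *Diophantine system* is a finite set of equations $X=1$, $X+Y=Z$ and $Y=X(X+1)$ over the positive integers. Equations of the last kind are *product equations*. The function $f(X)=X(X+1)$ satisfies $f(X+Y)=f(X)+f(Y)+2XY$. These systems therefore express multiplication, and their solvability is undecidable [Mat70].

Following [Rob49], we view $X(X+1)$ as the least common multiple of $X$ and $X+1$. The next proof is in the spirit of the undecidability of divisibility with one quantifier alternation [Lip81].

**Theorem 2.** Weak and full EN-opacity are undecidable for positive guarded ETAs.

*Proof.* Let $\Sigma$ be a Diophantine system in $X_1,\dots,X_m$. Using auxiliary variables, let $\varphi$ state that:

- $M\mid N-1$;
- $M_i=1+i\cdot m!\cdot M$, $X_i<M_i$ and $M_i\mid N-X_i$ for each $i$;
- $\Sigma$ holds, with each $Y=X(X+1)$ weakened to $X\mid Y\wedge X+1\mid Y$.

Let $\psi$ state in addition that, for some product equation, $X$ and $X+1$ have a positive common multiple smaller than $Y$. Pad $\mathcal A_\varphi$ and $\mathcal A_\psi$ to the same final energy $C$, and append to each a round consuming $v_M$. Their final energies now have the form $C+M/N$.

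Since $M\mid N-1$, this fraction is in lowest terms. It therefore determines $M$ and $N$, and so every $X_i$, which is the residue of $N$ modulo $M_i$.

If $\Sigma$ has no solution, every solution of $\varphi$ extends to one of $\psi$. Then $\mathcal A_\varphi\oplus\mathcal A_\psi$ is fully EN-opaque.

If $\Sigma$ has a solution, take $M\ge\max_iX_i$. The numbers $M,M_1,\dots,M_m$ are pairwise coprime, so the Chinese remainder theorem gives arbitrarily large $N$ for which $\varphi$ holds with these values. The energy $C+M/N$ is then private and not public, so even weak opacity fails. ∎

## 6 Opacity with a hidden energy

### 6.1 ET-opacity in positive guarded ETAs

Theorem 1 relies on the fact that the automaton cannot use the quotient of a divisibility test. The execution time reveals the sum of these quotients, which is enough to recover multiplication.

**Theorem 3.** For each $\delta\in\{\exists,\text{weak},\text{full}\}$, $\delta$-ET-opacity and $\delta$-ET-EN-opacity are undecidable for positive guarded ETAs.

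*Proof.* Given a Diophantine system $\Sigma$, build $\mathcal A_\Sigma$ as in Lemma 3. For a product equation $Y=X(X+1)$, introduce a variable $X'=X+1$ and run the four tests $X\mid Y$, $X'\mid Y$, $\mathrm{co}(X)$ and $\mathrm{co}(X')$. They succeed iff $Y=tXX'$ for some $t\ge1$. Their number of rounds is then
$$(tX'+1)+(tX+1)+(N-X+1)+(N-X'+1)=2N+4+(t-1)(X+X').$$
After the last round, wait for time $u=1/N$ at rate $0$, and stop.

The unit test takes $N$ rounds, each variable takes $N+2$, and each linear equation takes a constant number. So there are computable integers $\alpha,\beta\ge1$ such that every accepting run has duration
$$\alpha N+\beta+s+1/N\qquad\text{with }s\in\mathbb N,$$
where $s=0$ iff its values solve $\Sigma$. Every solution of $\Sigma$ gives such a run for large $N$.

Let $\mathcal B_0$ choose $u$ in its first round, run the unit test $\alpha$ times, idle for $\beta-1$ rounds, and wait for time $u$. Its durations are $\alpha N+\beta+1/N$ for $N\ge2$. Let $\mathcal B_+$ do the same with any positive number of extra idle rounds. The fractional part of a duration determines $N$. Therefore:

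- $\mathcal A_\Sigma\oplus\mathcal B_0$ is $\exists$-ET-opaque iff $\Sigma$ has a solution;
- $(\mathcal A_\Sigma\cup\mathcal B_+)\oplus\mathcal B_+$ is weakly ET-opaque iff it is fully ET-opaque, iff $\Sigma$ has no solution.

Each of $\mathcal A_\Sigma$, $\mathcal B_0$ and $\mathcal B_+$ ends with a fixed integer energy. A final non-negative update makes these energies equal, which gives the result for ET-EN. ∎

The construction also shows that Theorem 1 stops at one energy. Compare the reduction of [FSSW18], which uses many unguarded variables.

**Corollary 1.** Reachability is undecidable for positive guarded METAs with two energies.

*Proof.* A run of $\mathcal A_\Sigma$ has $\alpha N+s$ repeated rounds. Let a second energy consume $u$ in each of them, and nothing otherwise. It ends at $\alpha+s/N$, so a final guard bounding it by $\alpha$ enforces $s=0$. ∎

### 6.2 ET-opacity with a single threshold

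Example 1 uses a single threshold. Its set of durations becomes linear once the fractional part is inverted, and this holds in general.

**Theorem 4.** For each $\delta$, $\delta$-ET-opacity is decidable for positive guarded ETAs with a single threshold $c\ge1$. So is $\delta$-ET-EN-opacity if, in addition, every invariant contains $\eta\le c$.

*Proof.* We treat $\mathcal A_{priv}$ and $\mathcal A_{pub}$ in the same way. Call a delay or an update *consuming* if it increases $\eta$. An extra clock lets the automaton detect this.

If $\eta$ becomes at least $c$, it first does so either during a consuming delay, which we cut at that moment, or through an update by some $d>0$. The energy $e$ at that moment satisfies $e=c$ or $c<e<c+d$.

A priced TA can guess this moment and which case holds. Before it, the TA evaluates energy constraints as if $\eta<c$. Afterwards it uses $\eta>c$, except that in the case $e=c$ it uses $\eta=c$ until the next consuming delay or update. It stops accumulating cost at the guessed moment. The guess is correct iff the final cost lies in $\{c\}$ or in $(c,c+d)$, respectively. Runs that stay below $c$ are handled with the interval $[0,c)$.

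It thus suffices to describe, for a positive priced TA $\mathcal B$ and an interval $I\subseteq[0,C]$ with integer ends, the pairs (duration, cost) of accepting runs with cost in $I$. We may assume that the last edge of an accepting run resets all clocks. Write the duration as $n+\theta$, with $n\in\mathbb N$ and $0\le\theta<1$.

Suppose $0<\theta\le1/2$. Apply Lemmas 1 and 2 with $r=2$ and $\lambda=(\theta,1-\theta)$, taking as targets the final states with all clocks at $0$. The possible costs are
$$e=v_{\rm upd}+\theta v_0+(1-\theta)v_1\qquad\text{for }v\in Y\text{ with }v_{\rm tick}=2n+1.$$
All terms are non-negative, so $e\le C$ gives $v_{\rm upd}\le C$ and $v_1\le2C$. There are finitely many cases for $v_{\rm upd}$ and for the point $\{b\}$ or interval $(b,b+1)$, with $b\in\mathbb N$, that contains $v_1$. In each case, membership in $Y$ depends only on $(n,v_0)$.

In the coordinates $Q=1/\theta$ and $R=e/\theta$, the equation reads
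$$R=v_{\rm upd}Q+v_0+w,\qquad\text{where } w=b(Q-1)\ \text{ or }\ b(Q-1)<w<(b+1)(Q-1),$$
according to the case. The condition $e\in I$ is also linear in $Q$ and $R$. So the set of triples $(n,Q,R)$ is effectively definable in the first-order theory of $(\mathbb R,\mathbb Z,+,<)$.

The case $\theta>1/2$ is symmetric, dividing by $1-\theta$. For $\theta=0$, Lemma 2 with $r=1$ gives a definition directly.

For ET, project $R$ away. For ET-EN, the invariant $\eta\le c$ makes $e$ equal to the final energy. In each range of $\theta$, the change of coordinates is injective and is the same for private and public runs. The theory is decidable [Wei99], so intersection, inclusion and equality can be tested. ∎

**Remark 2.** Two thresholds already raise questions about primes. Take forms $a_iN+b_i$ with $a_i\ge1$ and $b_i\ge0$, and let $N_0=1+\max_i(a_i+b_i)$.

A public run chooses $i$ and phases $u,v$. With threshold $1$, it checks $v=pu$ for some $p\ge2$. With threshold $N_0$ and suitable padding, it checks $qv+b_i(1-u)=a_i+b_i$ for some $q\ge2$. It then idles for any number of rounds and waits for time $u$. When $u=1/N$, the two checks say $pq=a_iN+b_i$. For $N\ge N_0$, a composite value has a factor $2\le p<N$, so the required phase $v<1$ exists.

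Let the private runs have durations $1+CN+1/N$ for $N\ge N_0$, with $C$ a large enough constant, using a slowed-down unit test. Weak ET-opacity then fails iff all the forms are prime for some $N\ge N_0$. We know of no unconditional algorithm for this question.

## 7 Opacity when the energy is read every time unit

Here the observations themselves provide unboundedly many tests, so the classical stopwatch argument [HKPV98] applies.

**Theorem 5.** For each $\delta$, $\delta$-DE-opacity is undecidable for positive guarded ETAs, even without energy constraints.

*Proof.* We simulate a two-counter machine [Min67] by an automaton $\mathcal A$ that stores a counter value $c$ as a phase $v=(c+1)u$. With rates up to $3$, a round can consume any sum of at most three phases or complements of phases. The first round consumes $1$. So does any round in which a spare phase $v'\in(0,1)$ is chosen anew.

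- A zero test, also used for initialisation, is a round consuming $v+(1-u)$.
- An increment chooses $v'$ and then consumes $v+u+(1-v')$.
- A decrement chooses $v'$ and then consumes $v'+u+(1-v)$.

After an increment or a decrement, $v$ and $v'$ exchange roles. The simulation is faithful iff every round consumes exactly $1$. A halting computation can be simulated by taking $u$ small enough. Thus $\mathcal A$ has an observation $1,2,\dots,n$ iff the machine halts.

Let $\mathcal B_=$ run at rate $1$ for any number of rounds. Let $\mathcal B_{\ne}$ consume any amount in $[0,3]$ in each round, by switching from rate $3$ to rate $0$, except in one round of its choice. In that round it switches from $1$ to $0$ while $z<1$, or from $3$ to $1$ while $z>0$. It then consumes any amount in $[0,3]$ other than $1$.

Now $\mathcal A\oplus\mathcal B_=$ is $\exists$-DE-opaque iff the machine halts. The automaton $(\mathcal A\cup\mathcal B_{\ne})\oplus\mathcal B_{\ne}$ is weakly, or fully, DE-opaque iff it does not halt. ∎

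Ending each round of $\mathcal A$ with the guard $\eta=1$ and the update $-1$ shows that Theorem 1 needs its bound on reversals.

## 8 Conclusion

A timed automaton can test one continuous energy in its guards without losing decidability of reachability, provided the energy changes direction boundedly often. Most opacity questions are nevertheless undecidable in this class, as Table 1 summarises.

| Observation | $\exists$ | Weak / full |
|---|---|---|
| EN | NEXPTIME-complete (Theorem 1) | undecidable (Theorem 2) |
| ET, ET-EN | undecidable (Theorem 3) | undecidable (Theorem 3) |
| DE | undecidable (Theorem 5) | undecidable (Theorem 5) |
| ET, single threshold | decidable (Theorem 4) | decidable (Theorem 4) |

*Table 1: Opacity in positive guarded ETAs with continuous rates.*

We leave open the least numbers of clocks and thresholds for which ET-opacity is undecidable, and the exact complexity in Theorem 4.

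## A Proof of Lemma 2

Let $H$ be the number of clocks of $\mathcal S$, and put $D=r+2$. All runs go from $p$ to $q$, and the *cost* of a run of weight $y$ is $\langle\lambda,y\rangle$. We define two sets $Y^1$ and $Y^2$, independent of $\lambda$, and show that $Y=Y^1\cup Y^2$ works. A vector $v$ *represents* the pair $(v_{\rm tick},\langle\lambda,v\rangle)$.

### A.1 Runs along a sequence of edges

Start time at the integer $t_0$ equal to the slice of $p$ plus the value of $z$ in $p$. Fix a sequence $w$ of edges. Its $i$-th edge has timestamp $t_i=\kappa_i+u_i$. Here $\kappa_i$ is the slice of $p$ plus the number of earlier ticks, and $u_i\in[0,1]$ is the value of $z$ when the edge fires.

The $i$-th delay is spent in slice $\kappa_i\bmod r$, which we call the slice of $t_i$. A tick has $u_i=1$, and any other edge has $\kappa_{i+1}=\kappa_i$. So $y_a$ is an affine function of the timestamps of slice $a$ alone, while $y_{\rm tick}$ and $y_{\rm upd}$ depend only on $w$.

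Let $C(w)$ be the set of timestamp vectors of runs along $w$. It is defined by the guards, the invariants at both ends of each delay, the non-negativity of delays, the bounds $0\le u_i\le1$, and the target $q$. Since $p$ and $q$ are integral, each of these *constraints* has the form $t_i\bowtie c$ or $t_i-t_j\bowtie rc$, with $c\in\mathbb Z$. Its *sign* is that of its left side minus its right side. The *type* of $u_i$ says whether $u_i=0$, $u_i=1$ or $0<u_i<1$.

> (∗) The types determine the sign of every constraint, except for $t_i-t_j\bowtie rc$ with $\kappa_i-\kappa_j=rc$. In that case $t_i$ and $t_j$ have the same slice, and the sign is that of $u_i-u_j$.

An *integer run* is a run with integer timestamps in the automaton obtained by making all inequalities non-strict. If $C(w)\neq\emptyset$, its closure is defined by the non-strict constraints. These are difference constraints with integer bounds, so the closure is a polytope whose vertices are integer runs.

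A *region path* records, for each step, the regions before and after the delay, and the edge. Every region path from $p$ to $q$ is followed by some run.

### A.2 Costs that are not extremal

Let $Y^1$ consist of the vectors $v$ with the following property. For some $w$ with $C(w)\ne\emptyset$, two integer runs along $w$ have weights $y\neq y'$ such that, in each coordinate $a$,
$$y_a=v_a=y'_a\qquad\text{or}\qquad y_a<v_a<y'_a .$$

For such a vector, $\langle\lambda,y\rangle<\langle\lambda,v\rangle<\langle\lambda,y'\rangle$. The costs on the convex set $C(w)$ form an interval whose closure contains both ends. So $v$ represents the pair of an actual run.

To compute $Y^1$, synchronise the region graph with two copies of the graph of integral states. Once a cell and the set of strict coordinates are fixed, the condition on $y$, $y'$ and the integer part of $v$ is linear. Fact 2 gives the required form and bounds.

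**Claim.** Suppose that $C(w)\ne\emptyset$, that $w$ has $h$ ticks, and that $e$ lies strictly between the costs of two points of the closure of $C(w)$. Then some vector of $Y^1$ represents $(h,e)$.

*Proof.* The value $e$ is the cost of a point $t$ in the relative interior $F$ of $C(w)$. The set $F$ is defined by turning each constraint into an equality or a strict inequality. In particular, the types are constant on $F$. By (∗), the constraints between different slices are then redundant. So $F$ is a product with one factor per slice, and so is its closure.

Hence one vertex of the closure minimises all the $y_a$ together, and another maximises them all. Their weights differ, because the cost is not constant. Since $t\in F$, its weight lies strictly between theirs in every non-constant coordinate. ∎

### A.3 Threads

Fix a region path $\pi$. *Position* $i$ is the state just after the $i$-th edge. A timestamp is *stored* at a position if it is the last reset time of some clock there. One clock is reset on every edge, so $t_i$ is stored at position $i$.

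We group the non-integer timestamps into *threads*. If $t_i$ has the same fractional part as a timestamp stored at position $i-1$, it joins the thread of that timestamp. Otherwise it starts a new thread. The regions determine these choices.

A thread is *alive* at a position if one of its timestamps is stored there. These positions form an interval, its *lifetime*. At most $H$ threads are alive at any position, and none is alive at $q$.

The path $\pi$ fixes the integer parts of all timestamps. A run following $\pi$ is given by one fractional part $s_A\in(0,1)$ for each thread $A$, subject only to strict inequalities between these numbers. So the possible vectors $(s_A)$ form a non-empty open set. The weight up to position $i$ is
$$y^0(i)+\sum_As_A\,c_A(i),$$
for integer vectors $y^0(i)$ and $c_A(i)$ that depend only on $\pi$. We call $c_A(i)$ the *balance* of $A$.

Explicitly, let step $i$ have rate $R$. In the coordinate of its slice, it adds $R$ to the balance of the thread of $t_i$ and subtracts $R$ from that of $t_{i-1}$, when these threads exist. It adds $R(\lfloor t_i\rfloor-\lfloor t_{i-1}\rfloor)$ to the same coordinate of $y^0$. Its tick and its update also go to $y^0$. All of this can be read from the corresponding step of $\pi$.

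Call $\pi$ *balanced* if every final balance is zero. All runs following $\pi$ then have the same weight $y^0(\pi)$.

We now fix some constants. Put $\nu=4D+2$. Let $G$ be the graph that synchronises the region graph with $2\nu$ copies of the graph of integral states. Each edge of $G$ carries the $2\nu$ weights of its components. Let $P$ be the number of vertices of $G$, and let $W\ge1$ bound the absolute values of the entries of its edge weights. Put
$$U=2(2DPW)^{2D},\qquad T=(2PW+1)^{2\nu D},\qquad K=W+2WP^2+2PW\,T\,U .$$
Under the size assumptions of the lemma, $K\le2^{\mathrm{poly}(n)}$. A thread is *heavy* if, at some position of its lifetime, an entry of its balance exceeds $K$ in absolute value.

Let $Y^2$ consist of the weights $y^0(\pi)$ of balanced paths with at most $H\nu$ heavy threads. These are weights of actual runs.

To compute $Y^2$, use a graph that follows $\pi$ and names up to $H\nu$ threads when they start. It outputs the changes of $y^0$ and of the named balances in separate coordinates. It keeps the balance of every other living thread in its vertex, blocks if that balance exceeds $K$, and checks that it is zero when the thread dies. This graph has exponential size and polynomial dimension. Fact 2 applies, with the linear condition that all named balances are zero.

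If $\mathcal B$ is positive, all weights of runs and of integer runs are non-negative. So are all vectors of $Y^1\cup Y^2$.

### A.4 Every run is represented

Fix $\lambda$ and a run along $w$ with $h$ ticks and cost $e$. Assume that no vector of $Y^1$ represents $(h,e)$. We show that a vector of $Y^2$ does.

*Finding a balanced path.* Let $F$ be the set of runs along $w$ that give every constraint the same sign as this run. It is convex and relatively open. By the Claim, the cost is constantly $e$ on $F$. Choose $\rho\in F$ with as few pairs of timestamps of equal fractional part as possible, and let $\pi$ be its region path.

By (∗), applying an increasing bijection of $[0,1]$ to the $u_i$ of one slice keeps a run in $F$. By minimality, non-integer timestamps of different slices therefore have different fractional parts. So each thread lies in a single slice $a$, and its balance is always zero outside coordinate $a$.

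The path $\pi$ determines the signs of all constraints, so every run following $\pi$ lies in $F$. The numbers $s_A$ can be perturbed independently, which has two consequences. By minimality, distinct threads have distinct fractional parts in $\rho$. Since the cost is constant, each final balance satisfies $\langle\lambda,c_A\rangle=0$, and hence $c_A=0$ because $\lambda_a>0$.

So $\pi$ is balanced. It remains to show that it has at most $H\nu$ heavy threads. Suppose it has more. The lifetimes are intervals and at most $H$ of them meet at any position, so we can choose heavy threads $A_1,\dots,A_\nu$ with pairwise disjoint lifetimes.

*Rounding around each thread.* For each $m$, define two roundings $\rho_m^-$ and $\rho_m^+$ of $\rho$. Both round a timestamp down if its fractional part is below $s_{A_m}$, and up if it is above. The timestamps of $A_m$ are rounded down in $\rho_m^-$ and up in $\rho_m^+$. Rounding at a common threshold preserves non-strict difference constraints with integer bounds [HMP92], so these are integer runs along $w$.

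All of them have cost $e$, because $\pi$ is balanced. Up to position $i$, the weights of $\rho_m^+$ and $\rho_m^-$ differ by exactly $c_{A_m}(i)$. Together with $\pi$, these $2\nu$ runs form a path of $G$.

*Finding cycles to pump.* Consider the part of this path from the first position where $A_m$ is alive to a position of its lifetime where its balance exceeds $K$. Mark the first visit of each vertex, and remove simple cycles between consecutive marks and after the last one. This leaves a path of length at most $P^2$ with the same ends and the same set of vertices. Any number of copies of the removed cycles can be inserted into it.

The *gap* of one of these cycles is its weight in component $\rho_m^+$ minus its weight in component $\rho_m^-$. It is zero outside the slice of $A_m$, and at most $2PW$ in absolute value. The initial balance of $A_m$ is at most $W$ in absolute value, and the short path contributes at most $2WP^2$. Simple cycles have at most $T$ different weights.

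By the choice of $K$, at least $U$ of the removed cycles share one weight $g_m$, with a gap $\gamma_m\ne0$. In particular $\langle\lambda,\gamma_m\rangle\neq0$.

Consequently, for every $\mu\in\mathbb Z^\nu$ with entries in $[-U,U]$, the graph $G$ has a path with the original ends whose weight is the original one plus $\sum_m\mu_mg_m$. Moreover, for $j\ne m$, the weight $g_j$ is the same in components $\rho_m^-$ and $\rho_m^+$. Indeed, $A_m$ is not alive on the part from which $g_j$ was taken.

*Moving two costs in opposite directions.* Let $M_m$ be the $2D\times\nu$ matrix whose $j$-th column is the part of $g_j$ that belongs to $\rho_m^-$ and $\rho_m^+$. Its row space contains at most $2D$ unit vectors. Since $2D\nu<\nu(\nu-1)/2$, there are indices $m\neq m'$ such that the row space of $M_{m'}$ misses the $m$-th unit vector, and that of $M_m$ misses the $m'$-th. Hence there are vectors
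$$\mu'\in\ker M_{m'}\ \text{ with }\mu'_m\ne0,\qquad \mu''\in\ker M_m\ \text{ with }\mu''_{m'}\ne0 .$$
By Cramer's rule, we can take them integral with entries of absolute value at most $U/2$. Pump with $\mu=\pm\mu'\pm\mu''$.

The costs of $\rho_m^-$ and $\rho_m^+$ are affected only by $\pm\mu'$. Their changes differ by $\pm\mu'_m\langle\lambda,\gamma_m\rangle\ne0$, so one of the two changes is non-zero. Choose the sign of $\mu'$ to make it positive. In the same way, choose the sign of $\mu''$ so that the cost of $\rho_{m'}^-$ or $\rho_{m'}^+$ decreases. The row that counts ticks is common to $M_m$ and $M_{m'}$, so the number of ticks is unchanged.

The pumped path follows an edge sequence $w'$ with $h$ ticks. Its region component shows that $C(w')\neq\emptyset$. Two integer runs along $w'$ have costs on opposite sides of $e$. By the Claim, a vector of $Y^1$ represents $(h,e)$, contrary to our assumption.

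So $\pi$ has at most $H\nu$ heavy threads, and $y^0(\pi)\in Y^2$ represents $(h,e)$. ∎
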